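# Guaranteed Evader Detection with Occluded Fan-Shaped Sensors: The Worst-Case Critical Speed up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that smart evaders of speed at most $V_T$ start in a disk of radius $R_0$, among known polygonal obstacles with $N$ vertices in total. A team of $n$ sweepers, at least as fast as the evaders, must detect all of them. Each sweeper carries a freely panning camera with a fan-shaped field of view of range $2r$. The sweepers can fly over the obstacles but cannot see through them. We prove that the critical speed, in the worst case over obstacle layouts, is
$$\Theta\left(\Big(1+\frac{R_0/r+\sqrt N}{n}\Big)V_T\right).$$
The constants are absolute. They do not depend on the half-angle of the fan, or on the shapes, sizes and clearances of the obstacles. For a single sweeper, the search time of our protocol is also optimal in the worst case up to a constant factor, once $R_0/r+\sqrt N$ exceeds a constant. The formula for the critical speed extends to ground robots among convex polygonal obstacles of bounded aspect ratio.

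## I. Introduction

**Motivation.** A smart evader knows the whole search plan and exploits any gap in it. The basic question of guaranteed search is how fast the sweepers must be to leave no gap. Francos and Bruckstein [1] study this question for fan-shaped sensors, chosen because they model cameras. Their benchmark for $n$ sweepers in the open plane is $V_{LB}=\pi R_0V_T/(nr)$. They set obstacles aside, since obstacles restrict the evaders while the sweepers fly over them.

That reasoning is correct for a sensor that detects everything in its footprint. A camera, however, needs a line of sight, so an obstacle also gives cover. We show that obstacles placed in an arbitrarily small disk can raise the critical speed without bound, and we determine the largest possible increase in terms of the number of vertices.

**Guaranteed evader detection in cluttered environments.** Consider drones flying at roof height over a town. They move freely, but they see the ground only along streets and across open spaces. Hiding places occur at many scales. An evader can circle a small obstacle, or cross a small opening, in much less time than a sweeper needs to return to it. It is therefore not obvious that any speed independent of the smallest feature is sufficient.

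**Overview of related research.** Guaranteed search in the open plane was studied for disk sensors by McGee and Hedrick [2], and for linear and fan-shaped sensors by Francos and Bruckstein [1], [3]. These works do not model occlusion.

Search with line-of-sight sensors goes back to Suzuki and Yamashita [4]. Guibas et al. [5] showed that $\Theta(\sqrt h+\log N)$ pursuers with unlimited omnidirectional vision are necessary and sufficient, in the worst case, to find an arbitrarily fast evader in a polygon with $h$ holes. Tovar and LaValle [6] studied how a pursuer in a simply connected polygon can exploit a bound on the evader's speed. Klein and Suri [7] bounded the number of pursuers needed to capture an equally fast evader. For stationary targets, Dumitrescu and Tóth [8] bounded the length of a tour that sees all of a polygon with holes.

**Contributions.** Put $M=R_0/r+\sqrt N$. In the model of Section II, we prove the following.

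- The critical speed $V_c$ satisfies
$$c\Big(1+\frac Mn\Big)V_T\;\le\;\sup V_c\;\le\;C\Big(1+\frac Mn\Big)V_T. \tag{1}$$
The supremum is over layouts with at most $N$ vertices, and $c,C>0$ are absolute constants. This holds for every $n\ge1$ and every half-angle, including a single ray. Thus occlusion leaves the order of the worst-case critical speed unchanged exactly when $\sqrt N=O(n+R_0/r)$.
- One sweeper of speed $V_s\ge C(1+M)V_T$ detects all smart evaders in time $O((1+M)R_0/V_s)$. When $M$ exceeds a constant, some layouts require this order of time even against evaders that never move.
- The bounds (1) extend to ground robots among convex obstacles of bounded aspect ratio, and to cameras flying at a bounded multiple of the obstacle height.

The constants in our protocols are very large and are not optimized. The result is a scaling law rather than a practical flight plan.

**Paper Organization.** Section II defines the model. Section III proves the lower bounds. Section IV constructs the protocols, first for one sweeper and then for a team. Section V concludes.

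## II. Occluded Search Problem Formulation

A *scene* is a bounded open set $\mathcal O\subset\mathbb R^2$, possibly empty. Its boundary consists of finitely many pairwise disjoint simple closed polygons, and each edge has $\mathcal O$ on exactly one side. These polygons have at most $N$ vertices in total. The *free space* is the closed set $F=\mathbb R^2\setminus\mathcal O$.

An evader is any path in $F$ of speed at most $V_T$ that starts in the disk of radius $R_0$ about the origin.

A sweeper moves anywhere in the plane at speed at most $V_s$. Its camera has range $2r\in(0,\infty]$ and half-angle $\alpha\in[0,\pi]$. The camera's axis turns continuously, with no bound on the turning rate. A sweeper at $p$ detects an evader at $x$ if

1. $|x-p|\le 2r$;
2. $x=p$, or the angle between $x-p$ and the axis is at most $\alpha$;
3. the segment $[p,x]$ lies in $F$.

In particular, a sweeper sees nothing while it is over an obstacle.

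A *protocol* prescribes the positions and axes of all sweepers over a finite time interval. It may depend on the scene. It *succeeds* if it detects every evader. As in [1], the sweepers are not slower than the evaders, so we define the *critical speed* $V_c$ as the infimum of the speeds $V_s\ge V_T$ that admit a successful protocol. In all proofs we rescale time so that $V_T=1$, and write $V=V_s/V_T$.

**Comparison to related research.** We measure speed at the camera, which is the apex of the fan, whereas [1] measures it at the center of the footprint. The evader of [5] is arbitrarily fast, so in that model speed cannot replace additional pursuers. Here the two can be traded for each other. To our knowledge, (1) is the first tight worst-case bound on this trade-off under occlusion.

Several ingredients are adapted from earlier work. The lower bound uses the grid isoperimetric argument of [9], [10]. Separators whose cost is bounded by the Euclidean norm of the vertex costs appear in [11], [12]. Counting the cells met by a random cut is standard for geometric separators [13]. Guarding a separator while its sides are searched recursively is the method of [5].

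The main new step is Proposition 1, in which one sweeper shares its time among arbitrarily many scales without losing a constant factor at each.

## III. Lower Bound on the Speed of Sweepers with Occluded Sensors

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n,N,R_0,r,\alpha$, some scene with at most $N$ vertices has $V_c\ge c(1+M/n)V_T$. The scene is empty or consists of congruent regular hexagons. If $M\ge1/c$, every successful protocol for one sweeper in this scene lasts at least $cMR_0/V_s$.*

*Proof.* Let $m\ge2$ be even and let $0<d\le R_0/(2m)$. Tile the plane by regular hexagons of side $d$. The tiling is invariant under two translations $e_1,e_2$ of length $\sqrt3d$ that form an angle of $60^\circ$. Fix a vertex $z$ of the tiling, and call the points $z+ie_1+je_2$, $1\le i,j\le m$, *sites*.

Center this array at the origin, so that it lies in the initial disk. The sites form an $m\times m$ grid graph, in which neighbors are joined by two edges of the tiling. We need a scene with the following property.

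> (∗) All edges of the tiling lie in $F$, and a point within $2d$ of a site can be detected only from distance at most $2d$.

The empty scene satisfies (∗) when $d=r$. This allows any even $m\le R_0/(2r)$.

For a second construction, shrink each hexagon about its center by a factor $1-\varepsilon$. For a sufficiently small absolute $\varepsilon>0$, every segment of length $2d$ meets the interior of a shrunken hexagon. Otherwise, periodicity and compactness would give a segment of length $2d$ contained in the edges of the tiling, and there is none. Take as obstacles the shrunken hexagons that come within $4d$ of a site. Then (∗) holds, and there are at most $C_0m^2$ vertices for an absolute $C_0$. This allows any even $m\le\sqrt{N/C_0}$, and we take $d=R_0/(2m)$.

*Escape.* Divide time into steps of length $2d$. In one step an evader can stay at its site or move to a neighboring site. Throughout the step it is within $2d$ of its destination. Call a site *unsafe* in a step if some sweeper comes within $4d$ of it during that step. By (∗), an evader whose destination is safe is not detected in that step.

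During one step, a sweeper's path is covered by $\lceil V\rceil\le2V$ disks of radius $d$. Sites are at least $\sqrt3d$ apart, so a disk of radius $5d$ contains at most $\lfloor(1+10/\sqrt3)^2\rfloor=45$ sites. Hence at most $90nV$ sites are unsafe in any step.

Every set $Y$ of $m^2/2$ sites has at least $m/2$ neighbors outside $Y$. To see this, call a row or column *mixed* if it meets both $Y$ and its complement. Each mixed row or column contains such a neighbor. Suppose fewer than $m/2$ rows and fewer than $m/2$ columns are mixed. Since every row meets every column, the unmixed rows and columns lie all in $Y$ or all in its complement. They contain more than $3m^2/4$ sites, a contradiction.

Now suppose $90nV\le m/2$. If undetected evaders can occupy at least $m^2/2$ sites before a step, they can occupy at least $m^2/2+m/2-90nV\ge m^2/2$ sites after it. So no protocol succeeds, and
$$V_c\ge \frac{m}{180n}.$$

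Choose the construction that allows the larger $m$, and take $m$ maximal. Then $m\ge c_1M-2$ for an absolute $c_1>0$. If neither construction allows $m\ge2$, use the empty scene and put $m=0$. Together with $V_c\ge1$, this gives the speed bound.

*Time.* Place a stationary evader at every site. A piece of flight of length $2d$ detects at most 45 of them. A successful flight therefore has length at least $2d(m^2/45-1)$, which is at least $dm^2/45$ when $m\ge10$. Both constructions have $dm\ge R_0/4$, so the length is at least $mR_0/180$. This gives the time bound. ∎

For the speed bound, $d$ may be arbitrarily small in the second construction. A cluster of obstacles of arbitrarily small diameter can therefore force a speed of order $\sqrt N\,V_T/n$.

## IV. Multiscale Sweep Strategies for Sweepers with Occluded Sensors

### A. The Critical Speed

The next two theorems hold with $C=4\cdot10^{19}$, for every half-angle and every scene with at most $N$ vertices. The sweepers may start anywhere in the initial disk.

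**Theorem 2.** *If $V_s\ge C(1+M/n)V_T$, then $n$ sweepers can detect all evaders in finite time.*

**Theorem 3.** *If $V_s\ge C(1+M)V_T$, then one sweeper can detect all evaders within time $C(1+M)R_0/V_s$.*

Theorems 1 and 2 together give (1).

A *box* is a closed axis-parallel rectangle with nonempty interior. Its *size* $s(Q)$ is the length of its longer side. Let $k(Q)$ be the number of scene vertices in $Q$, and put
$$\mu(Q)=1+\frac{s(Q)}r+\sqrt{k(Q)}.$$
Note that $\mu$ is monotone under inclusion.

A maneuver *clears* $Q$ if it detects every path in $F$ of speed at most 1 that stays in $Q$ throughout the maneuver. A *routine* for $Q$ is a maneuver of one sweeper that clears $Q$, starts and ends at the center of $Q$, and may begin with any axis direction. The *cost* of a maneuver is $V$ times its duration.

Fix a finite $s_0\in(0,r]$ such that $2s_0$ is less than the distance from any vertex to any edge not incident to it. A box of size at most $s_0$ then contains at most one vertex. The number $s_0$ controls the depth of our recursions, but it enters none of the bounds.

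**Lemma 1.** *Let $Q$ be a box of size $s$. If $s\le s_0$, or if $s\le r$ and $k(Q)=0$, then $Q$ has a routine of cost at most $6s$.*

This elementary lemma is proved in Section IV-E.

### B. Ordering the Sweep

Some parts of a scene take much longer to inspect than others, and a straight front may meet too many of them at once. We therefore first construct a sweep of a weighted grid. Two cells *touch* if they have a common point, so each cell touches itself.

**Lemma 2.** *Let the cells $u$ of an $m\times m$ grid have side $a$ and weights $w_u\ge1$. Put $W=(\sum_u w_u^2)^{1/2}$. There are sets of cells $B_1,\dots,B_J$ with the following properties.*

*(a) If $u_1,\dots,u_J$ are cells and consecutive ones touch, then $u_t\in B_t$ for some $t$.*

*(b) $JW\le2\sum_u w_u$.*

*(c) Each $B_t$ has weight at most $69W$.*

*(d) The centers of the cells of each $B_t$ lie on a closed tour of length at most $36aW$ through the center of the grid.*

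*Proof.* For a set $H$ of cells, let $w(H)$ be its weight and let $E(H)=\sum_{u\in H}w_u^2$.

*The tree of cuts.* Let $H$ be a rectangle of $g\times h$ cells with $g\ge h$. View it as $g$ parallel lines of $h$ cells each. More than $g/3$ of the line indices $i$ satisfy $g/3\le i\le2g/3+1$. Let the *cut* $S(H)$ be a line of least weight among these. By the Cauchy–Schwarz inequality,
$$w(S(H))\le\frac{3w(H)}g\le\frac{3\sqrt{gh\,E(H)}}g\le3\sqrt{E(H)}. \tag{2}$$
Removing the cut leaves two possibly empty rectangles, the *children* of $H$. Call the child with smaller $E$ *light* and the other *heavy*, breaking ties arbitrarily. Passing to a child multiplies $g+h$ by at most $5/6$.

Apply this construction recursively to the whole grid. Each rectangle of the resulting tree is the disjoint union of the cuts in its subtree.

The *frame* of $H$ is the set of grid cells outside $H$ that touch $H$. It is contained in at most four cuts of ancestors of $H$, one for each side. This follows by induction: a child inherits the cuts on three sides and has $S(H)$ on the fourth, and its two new corner cells lie along inherited sides.

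*The order.* List the cells of $H$ recursively: first $S(H)$ from one end to the other, then the light child, then the heavy child. The cells of every rectangle in the tree form an interval of this list.

Since $w_u\le W$, the list can be split into consecutive *batches* of weight less than $2W$, all but the last having weight at least $W$. Let $J$ be their number. Then $(J-1)W\le\sum w_u$ and $W\le\sum w_u$, which gives (b).

Let $P_t$ be the union of the first $t$ batches, with $P_0=\varnothing$. Let $\partial P$ denote the cells of $P$ that touch a grid cell outside $P$. Define
$$B_t=(P_t\setminus P_{t-1})\cup\partial P_{t-1}.$$
If a sequence as in (a) has $u_t\notin B_t$ for all $t$, then induction gives $u_t\notin P_t$ for all $t$. This is impossible for $t=J$, which proves (a).

*The weight of the front.* Let $P=P_{t-1}$ be nonempty, and let $H^*$ be the rectangle whose cut contains the last cell of $P$. Let $G_1\supset\dots\supset G_\ell$ be the ancestors of $H^*$ at which the path to $H^*$ enters the light child. Put $G_{\ell+1}=H^*$, and let $G_0$ be the whole grid. Then $E(G_0)=W^2$, and $E(G_i)\le2^{1-i}W^2$ for $i\ge1$.

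Every cell outside $P$ lies in $H^*$ or in the heavy child of one of $G_1,\dots,G_\ell$. These heavy children are disjoint from $P$, and $P\cap H^*\subset S(H^*)$. Hence $\partial P$ lies in the cuts and frames of $G_1,\dots,G_{\ell+1}$. A cell in the frame of $G_i$ lies either in $G_{i-1}$ or in the frame of $G_{i-1}$, and the frame of $G_0$ is empty. Therefore
$$\partial P\subset\bigcup_{i=1}^{\ell+1}\big(S(G_i)\cup\operatorname{frame}(G_i)\big)\cap G_{i-1}.$$
The $i$-th term is covered by at most five cuts of rectangles contained in $G_{i-1}$. By (2),
$$w(\partial P)\le15W\Big(1+\sum_{j\ge0}2^{-j/2}\Big)<67W.$$
Adding the weight of the batch gives (c).

*The tour.* Let $\Gamma$ be the union of the cuts of $H^*$ and of its ancestors, with $\Gamma=\varnothing$ when $t=1$. Then $\partial P\subset\Gamma$. A cut has at most $(g+h)/2$ cells, so $|\Gamma|\le m\sum_{j\ge0}(5/6)^j=6m$.

Let $X$ consist of $\Gamma$, the $t$-th batch and the border cells of the grid. Then $B_t\subset X$. Since $m\le W$, we have $|X|\le6m+2W+4m\le12W$.

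We claim that $X$ is connected under touching. The border is connected, so it suffices to show that each nonborder cell $x\in X$ touches an earlier cell of $X$. Such a cell touches its predecessor in its own cut or, if it is first in its cut, a cell of an ancestor's cut. In both cases it touches an earlier cell $y\in S(H')$, where $H'$ is a rectangle of the tree containing $x$.

If $x\in\Gamma$, then $y\in\Gamma$. Otherwise $x$ is in the batch, and $y$ is in the batch or in $P$. If $y\in P$, the interval $H'$ contains both $y\in P$ and $x\notin P$, so it contains the last cell of $P$. Then $H'$ is $H^*$ or an ancestor of $H^*$, and again $y\in\Gamma$. This proves the claim.

Walking around a spanning tree of $X$ takes length at most $2\sqrt2a\cdot12W$. Traveling from the center of the grid and back adds at most $\sqrt2ma$. The total is less than $36aW$, which proves (d). ∎

### C. Analytical Sweep Time Analysis

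We clear a box by clearing overlapping smaller windows. Overlaps and repeated visits cost a constant factor, which would ordinarily accumulate over the levels of the recursion. We avoid this by making the windows so small that those containing vertices use only a fraction of the budget, even after this factor is paid.

Set
$$A=2\cdot10^5,\qquad\Lambda=10^{10},\qquad\lambda=10^{14}.$$

**Proposition 1.** *If $V\ge\lambda\mu(Q)$, then the box $Q$ has a routine of cost at most $\Lambda\mu(Q)s(Q)$. In particular, this routine lasts at most $10^{-4}s(Q)$.*

*Proof.* Write $s,k,\mu$ for the parameters of $Q$. We use induction on the least integer $j\ge0$ with $s\le2^js_0$. Lemma 1 covers $j=0$.

Let $m=\lceil A\mu\rceil$ and $a=s/m$. Then $A\mu\le m\le2A\mu$ and $3a\le\min(r,s/2)$. Divide the square of side $s$ concentric with $Q$ into $m\times m$ cells.

For each cell $u$ that meets $Q$, let the *window* $D_u$ be the intersection of $Q$ with the square of side $3a$ concentric with $u$. This is a box. Put $k_u=k(D_u)$, and put $k_u=0$ for cells that miss $Q$. A point lies in at most 16 windows, so
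$$\sum_u k_u\le16k\le16\mu^2. \tag{3}$$

To *visit* $u$, the sweeper flies from the center of $u$ to the center of $D_u$, runs a routine for $D_u$, and returns. The two flights cost at most $5a$. Cells that miss $Q$ need no visit.

If $k_u=0$, Lemma 1 gives a routine of cost at most $18a$. If $k_u\ge1$, the induction hypothesis applies, because $s(D_u)\le s/2$ and $\mu(D_u)\le\mu$. In this case $\mu(D_u)\le2+\sqrt{k_u}\le3\sqrt{k_u}$, so the routine costs at most $9\Lambda a\sqrt{k_u}$. In both cases a visit costs at most $23aw_u$, where
$$w_u=1+\Lambda\sqrt{k_u}.$$

Apply Lemma 2 with these weights. In *round* $t$, the sweeper follows the tour for $B_t$ and visits each cell of $B_t$ once. A round costs at most
$$(23\cdot69+36)\,aW\le2000\,aW.$$

*Every evader that stays in $Q$ is detected.* By (3) and the triangle inequality,
$$W\le m+4\Lambda\mu\le(2A+4\Lambda)\mu.$$
Since $2000(2A+4\Lambda)<\lambda$, each round lasts less than $a$. Let $u_t$ be a cell containing the evader at the start of round $t$. Consecutive cells of this sequence touch, so $u_t\in B_t$ for some $t$. Throughout that round the evader stays in $D_{u_t}$, and the visit to $u_t$ detects it.

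*The cost bound is preserved.* Each $k_u$ is an integer, so $\sqrt{k_u}\le k_u$. By Lemma 2(b) and (3), the total cost is at most
$$
\begin{aligned}
2000\,aWJ&\le4000\,\frac sm\big(m^2+16\Lambda\mu^2\big)\\
&\le\Big(8000A+\frac{64000\Lambda}A\Big)\mu s=0.48\,\Lambda\mu s.
\end{aligned}
$$
This completes the induction. ∎

*Proof of Theorem 3.* Let $Q=[-2R_0,2R_0]^2$, so that $\mu(Q)\le1+4M$. It suffices to have
$$V\ge\lambda(1+4M). \tag{4}$$
The sweeper flies to the origin and runs the routine of Proposition 1. This takes less than $R_0$, so every evader stays in $Q$ and is detected. The cost is at most $R_0+4\Lambda(1+4M)R_0\le C(1+M)R_0$. ∎

### D. Cooperation Within a Team

Assume now that $\beta=V/\lambda\ge3$. Call a box $D$ *easy* if $\mu(D)\le\beta$. By Proposition 1, one sweeper can clear an easy box. Every box of size at most $s_0$ is easy.

Fix a box $Q$ with half-perimeter $\sigma(Q)$, and put
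$$\nu(Q)=\frac{\sigma(Q)}r+\sqrt{k(Q)}.$$
Then $\mu(Q)\le1+\nu(Q)$.

Let $U$ be a closed axis-parallel square of side $t$ that meets $Q$, and let $2U$ be the concentric square of side $2t$. If $Q\cap2U$ is easy, a *guard* for $U$ is a sweeper that repeats the routine for $Q\cap2U$ without interruption. A guard has the following property.

> (G) Suppose an evader is in $U$ at time $\tau$. If it stays in $Q$ and the guard is active during $[\tau,\tau+t/2]$, then it is detected.

Indeed, the evader stays in $Q\cap2U$ during this interval. Each run of the routine lasts at most $2\cdot10^{-4}t$, so the interval contains a complete run.

A set of guards *seals* a segment if their squares cover the part of the segment in $Q$.

**Lemma 3.** *Let $U_0$ be an axis-parallel square of side $\ell\le s(Q)$, and choose a coordinate direction. Some segment in that direction crosses $U_0$ within its middle third, contains no vertex, and can be sealed by at most $3+108\nu(Q)/\beta$ guards. Their squares have side at most $\ell$.*

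*Proof.* Starting with $U_0$, divide a square $U$ into four equal squares whenever $U$ meets $Q$ and $Q\cap2U$ is not easy. The process ends, because small boxes are easy. Every final square that meets $Q$ can be assigned a guard.

If a square of side $t=2^{-j}\ell$ is divided, then
$$\frac{2t}r>\frac\beta3\qquad\text{or}\qquad k(Q\cap2U)>\frac{\beta^2}9.$$
The first case requires $2^j<6\ell/(r\beta)$. There are at most $4^j$ squares at level $j$, so the sides of all squares of this kind sum to at most $12\ell^2/(r\beta)$.

For the second case, note that a vertex lies in at most nine doubled squares of any one level. Each level therefore has at most $\xi^2$ squares of this kind, where $\xi=9\sqrt{k(Q)}/\beta$. Their sides sum to at most
$$\ell\sum_{j\ge0}\min\big(2^j,\xi^22^{-j}\big)\le4\xi\ell.$$

Dividing a square of side $t$ increases the sum of the sides by $t$. Hence the sides of the final squares sum to at most $\ell(1+36\nu(Q)/\beta)$.

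Choose the position of the segment uniformly in the middle third of $U_0$. It meets a square of side $t$ with probability at most $3t/\ell$, and it almost surely avoids all vertices. The expected number of final squares that it meets is at most $3+108\nu(Q)/\beta$, so a suitable position exists. ∎

**Proposition 2.** *If $\beta\ge3$, every box $Q$ can be cleared in finite time, from any starting positions, by at most $1+3400\nu(Q)/\beta$ sweepers.*

*Proof.* Write $\nu=\nu(Q)$. We use induction on the least integer $j\ge0$ with $(5/6)^j\nu\le\beta-1$. An easy box needs only one sweeper, and this covers $j=0$. If $Q$ is not easy, then $\nu>\beta-1\ge2\beta/3$, so a segment from Lemma 3 needs at most $113\nu/\beta$ guards.

We construct nested boxes $Q=H_0\supset H_1\supset\cdots$. At the start of stage $i$, two conditions hold:

- every undetected evader that stays in $Q$ is in $H_i$;
- each side of $H_i$ lies on the boundary of $Q$ or on one of at most four sealed segments.

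If $H_i$ is easy, one further sweeper clears it, and the stages end. Otherwise stage $i$ has three steps.

1. Apply Lemma 3 to a square of side $s(H_i)$ containing $H_i$, in the direction perpendicular to the longer side of $H_i$. Seal the resulting segment. It splits $H_i$ into two boxes, each of half-perimeter at most $\frac56\sigma(H_i)$.
2. The segment contains no vertex, so one of these boxes, $Q'$, contains at most $k(Q)/2$ vertices. Thus $\nu(Q')\le\frac56\nu$. Keeping all guards active, clear $Q'$ by the induction hypothesis.
3. Let $H_{i+1}$ be the other box. Keep the sealed segments that carry its sides. Any other guards remain active for a further time $s(Q)$ and are then released.

After the last stage, the remaining guards also stay active for a further time $s(Q)$.

Consider an evader that stays in $Q$ and is never detected. By (G) and these waiting times, it cannot touch a segment while that segment is in use. It therefore stays in $H_i$ during stage $i$, and on one side of the new segment from step 2 onward. Step 2 excludes $Q'$, so it is in $H_{i+1}$. The half-perimeters decrease geometrically, so some $H_i$ is easy, and the evader is detected there. This contradiction shows that $Q$ is cleared.

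Apart from the recursive call, at most five segments are sealed at once. The number of sweepers is thus at most
$$5\cdot113\,\frac\nu\beta+1+\frac56\cdot3400\,\frac\nu\beta\le1+3400\,\frac\nu\beta.\qquad∎$$

*Proof of Theorem 2.* If $n\le25$, then $1+4M\le100(1+M/n)$. So (4) holds and one sweeper suffices.

Let $n\ge26$, and take $Q=[-12R_0,12R_0]^2$. Then $\nu(Q)\le48M$, and the assumption on the speed gives $\beta\ge4\cdot10^5(1+M/n)$.

Apply Lemma 3 to $[-2R_0,10R_0]\times[-6R_0,6R_0]$ in the vertical direction. Do the same for the three rotations of this configuration by right angles about the origin. The four segments enclose a box $Q'$ with
$$[-2R_0,2R_0]^2\subset Q'\subset[-6R_0,6R_0]^2.$$
Their guards are in position within time $18R_0/V<R_0$, before any evader can reach the boundary of $Q'$.

The other sweepers then clear $Q'$ by Proposition 2. The guards of the four segments stay active until a time $6R_0$ after this is finished. An evader that reaches the boundary of $Q'$ during the clearing cannot leave $Q$ within the next $6R_0$ time units, so it is detected by (G). Every other evader stays in $Q'$ and is detected there.

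The number of sweepers used is at most
$$13+(4\cdot108+3400)\frac{48M}\beta\le13+\frac{2\cdot10^5M}\beta\le13+\frac n2\le n.\qquad∎$$

### E. The End-game

It remains to clear the boxes at the bottom of the recursion.

*Proof of Lemma 1.* We use one observation. Let $K\subset F\cap Q$ be star-shaped about a point $p\in K$, and suppose $K$ lies in a closed sector of angle less than $2\pi$ with apex $p$. A sweeper that stops at $p$ and pans across the sector detects every evader that stays in $K$.

Indeed, an evader that reaches $p$ is detected. Otherwise its polar angle about $p$ is continuous and stays within the sector, so at some moment it equals the angle of the axis. The line of sight then lies in $K$ and has length at most $\sqrt2s\le2r$. The pan may be made arbitrarily brief.

Suppose first that $Q$ contains no vertex. The edges that meet $Q$ then do so in pairwise disjoint chords, possibly degenerate. Hence $F\cap Q$ is a finite disjoint union of compact convex sets, each of which meets the boundary of $Q$. An evader that stays in $Q$ stays in one of these sets.

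The sweeper flies once around the boundary of $Q$. It stops at one point of each set and pans across a half-plane containing $Q$. Including the travel from and to the center, the flight has length at most $5s$. We allot a total time of $s/V$ to the stops.

Suppose next that $s\le s_0$ and that $Q$ contains a vertex $v$. Then $Q$ meets only the two edges at $v$, so $F\cap Q$ is the intersection of $Q$ with the free sector at $v$. The sweeper flies to $v$, pans across this sector and returns. The cost is again at most $6s$. ∎

### F. Ground Robots and Elevated Cameras

**Corollary 1.** *Suppose any two points of $F$ are joined by a path in $F$ of length at most $\Delta$ times their distance. Then the critical speed of sweepers confined to $F$ is at most $\Delta C(1+M/n)V_T$.*

*Proof.* Take a protocol from Theorem 2. On each maximal time interval that a sweeper spends over $\mathcal O$, replace its flight by a path in $F$ with the same endpoints, traversed at speed at most $\Delta V_s$. If the interval is initial or final, let the sweeper wait at its free endpoint, or anywhere in $F$ if there is none. The original sweeper detected nothing during these intervals, so no detection is lost. ∎

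For example, suppose each obstacle is convex and contains a disk of radius $\kappa$ times its diameter. Radial projection from the center of this disk maps the obstacle's boundary to a circle with distortion bounded in terms of $\kappa$. Walking around each obstacle met by a segment therefore bounds $\Delta$ in terms of $\kappa$ alone. For $\kappa\le2/5$ this class includes the scenes of Theorem 1. So (1) holds for ground robots in this class, with $C$ depending on $\kappa$.

Finally, suppose the obstacles are vertical prisms of a common height, and the cameras fly at $\eta\ge1$ times that height. Apply the range and fan conditions to horizontal projections, and require a free line of sight in space. A line of sight whose projection lies in $F$ is free, so Theorems 2 and 3 hold unchanged.

Conversely, the first fraction $1/\eta$ of a line of sight from the ground lies below the roofs. Property (∗) therefore holds with detection distance $2\eta d$. Calling a site unsafe when a sweeper comes within $(2+2\eta)d$ of it, the proof of Theorem 1 goes through with $c$ depending on $\eta$. So (1) also holds for every fixed $\eta$.

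## V. Conclusions and Future Research Directions

For flying sweepers with freely panning cameras among known polygonal obstacles, we determined the worst-case critical speed up to absolute constants. Occlusion replaces the ratio $R_0/r$ of the open plane by $R_0/r+\sqrt N$. A regular array of hexagons already forces this increase. Narrow passages, nonconvex shapes and clusters nested over any number of scales cost at most a further constant factor.

Several questions remain open. One is to reduce the constants to practical values. Another is to find the optimal search time of a team, since our tight time bound concerns one sweeper. It would also be useful to know how the critical speed changes when the pan rate is bounded, when the scene is not known in advance, or when ground robots face unbounded detours.
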